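# A short proof that seven standard linkages recover the Apresjan hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bertrand and Diatta states that Hierarchical Agglomerative Clustering (HAC) with the single, complete, median, average, weighted average, Hausdorff or minimax linkage forms every Apresjan cluster, and gives strictly increasing levels to nested Apresjan clusters. We give a short, self-contained proof. The first five linkages are statistics of the dissimilarity between two random points, so one pointwise inequality settles them together. For the other two, one estimate yields both the inclusion and the levels. This also closes a gap in the original proof, which relies on a reducibility property that the Hausdorff linkage does not have.

**Keywords—** Apresjan cluster, Agglomerative clustering, Linkage function, Coupling.

## 1 Introduction

A subset $A$ of a dataset is an *Apresjan cluster* when every point of $A$ is closer to all of $A$ than to any point outside $A$ [2]. Such sets also occur under the names of strictly separated [3], nice [1] and valid [9] clusters. It is natural to ask whether the HAC algorithm finds them all, however it breaks ties.

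Positive answers for the single, complete and average linkages go back to Benzécri [5] and to Bryant and Berry [8]. See also Balcan *et al.* [3] for the single linkage, and Ackerman *et al.* [1] for the average linkage on weighted data. Dreveton *et al.* [9] characterize the linkages with this property among those given by an update rule. Their proof is an induction on the merges, and it covers the single, complete, average and weighted average linkages. Bertrand and Diatta [6, Theorem 5.3] also treat the median, Hausdorff and minimax linkages, and they compare the levels at which the clusters are formed.

The proof in [6] passes through closed sets, min-closed sets and an invariant of the successive partitions. It then checks two inequalities for each of the seven linkages in turn. The median requires an induction and a count of order statistics in three parity cases, and the weighted average requires another induction. The present note simplifies this proof in three ways.

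1. Five linkages are handled by one argument. We draw a random point from each of three clusters and apply the definition of an Apresjan cluster to every outcome. This replaces the parity cases and both inductions.
2. For the Hausdorff and minimax linkages, one estimate gives both halves of the theorem, so reducibility is not needed. For the Hausdorff linkage, reducibility is in fact false (Counter-example 5.2).
3. The inclusion is obtained by inspecting a single merge, with no closure notions.

The third point is a standard argument, used in inductive form in [3, 9]. The link between reducibility and monotone levels is due to Bruynooghe [7]. The first point extends to other statistics the averaging over triples that is used for the average linkage in [6, 8]. The second strengthens the estimates made in [6] for the same two linkages. No result of these papers is assumed below.

Section 2 fixes the notation, and Section 3 writes five linkages in a common form. Section 4 contains the argument about the algorithm. The theorem is proved in Section 5.

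## 2 Background

Let $S$ be a finite nonempty set with a dissimilarity $d$, so that $d(x,y)=d(y,x)>d(x,x)=0$ for $x\neq y$. We write $d(X,Y)$ for the multiset of the values $d(x,y)$ with $(x,y)\in X\times Y$, and $d(x,Y)$ for $d(\{x\},Y)$. A nonempty set $A\subseteq S$ is an *Apresjan cluster* if

$$d(x,y)<d(x,z)\qquad\text{for all } x,y\in A \text{ and } z\notin A. \tag{1}$$

The family of these sets is the *Apresjan hierarchy* of $d$.

A *linkage function* $D$ assigns a number $D(X,Y)=D(Y,X)\ge 0$ to disjoint clusters, with $D(\{x\},\{y\})=d(x,y)$. The HAC algorithm starts from the partition of $S$ into singletons. As long as there are at least two blocks, it merges a pair of blocks that minimizes $D$, breaking ties arbitrarily.

The blocks that occur during one run form a *$D$-linkage hierarchy* $\mathcal C$. We fix an arbitrary run, and the unqualified word *cluster* means a member of $\mathcal C$. The *level* $f_D$ is $0$ on singletons, and $f_D(X\cup Y)=D(X,Y)$ when $X$ and $Y$ are merged. A subfamily of $\mathcal C$ is *indexed by* $f_D$ if $f_D(A)<f_D(B)$ for all its members $A\subsetneq B$. *Pruning* deletes each cluster that has the same level as a cluster strictly containing it.

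## 3 Preliminary results

Table 1 lists the linkage functions under study.

| Linkage | $D(X,Y)$ |
|---|---|
| Single | $\min d(X,Y)$ |
| Complete | $\max d(X,Y)$ |
| Median | the median of $d(X,Y)$ |
| Average | the mean of $d(X,Y)$ |
| Weighted average | $\frac12[D(X_1,Y)+D(X_2,Y)]$, if $X$ arose by merging $X_1$ and $X_2$ |
| Hausdorff | $\max\{\max_{x\in X}\min d(x,Y),\ \max_{y\in Y}\min d(y,X)\}$ |
| Minimax | $\min_{c\in X\cup Y}\max d(c,X\cup Y)$ |

*Table 1: The seven linkage functions.*

All random variables below are defined on finite spaces whose outcomes have positive probability. A *statistic* $M$ is one of the minimum, the maximum, the median and the expectation. The median of $\xi$ is $\frac12[a(\xi)+b(\xi)]$, where

$$a(\xi)=\max\{t:\Pr(\xi\ge t)>\tfrac12\}\ \le\ b(\xi)=\max\{t:\Pr(\xi\ge t)\ge\tfrac12\}.$$

For a uniform draw from a multiset, $a$ and $b$ are the lower and upper middle entries, so this is the usual median.

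**Lemma 3.1.** *Let $M$ be a statistic.*

*(i) If $\xi<\eta$ at every outcome, then $M(\xi)<M(\eta)$.*

*(ii) If the law of $\xi$ is a mixture, with positive weights, of the laws of $\xi_1$ and $\xi_2$, then $M(\xi)\ge\min\{M(\xi_1),M(\xi_2)\}$.*

*Proof.* (i) By finiteness, $\xi+\varepsilon\le\eta$ for some $\varepsilon>0$. Hence $M(\xi)+\varepsilon=M(\xi+\varepsilon)\le M(\eta)$.

(ii) Only the median needs an argument. Suppose that $b(\xi_1)\le b(\xi_2)$, and put $a=a(\xi_1)$ and $b=b(\xi_1)$. Both laws give mass at least $\frac12$ to $[b,\infty)$, hence to $[a,\infty)$, and the first gives more than $\frac12$ to $[a,\infty)$. So $b(\xi)\ge b$ and $a(\xi)\ge a$, and therefore $M(\xi)\ge M(\xi_1)$. ∎

A *random point* of a cluster $X$ is a uniformly chosen element of $X$, except for the weighted average linkage. In that case we descend from $X$ to a singleton, tossing a fair coin at each stage to choose one of the two clusters that were merged. This gives the classical weights $2^{-\text{depth}}$.

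For each of the first five linkages there is then a statistic $M$ such that, for all disjoint clusters $X$ and $Y$,

$$D(X,Y)=M\big(d(\mathbf x,\mathbf y)\big), \tag{2}$$

where $\mathbf x$ and $\mathbf y$ are independent random points of $X$ and $Y$. For the first four, this is the definition. For the weighted average, $\mathbb E\,d(\mathbf x,\mathbf y)$ is symmetric and equals $d$ on singletons, and conditioning on the first toss gives the recursion of Table 1. So that recursion yields (2), in whatever order it is unfolded.

## 4 A condition under which the HAC algorithm forms a given subset

Here $D$ is any linkage function. Call a nonempty set $A\subseteq S$ *separated* if

$$D(X,Y)<D(X,Z)\quad\text{for all disjoint clusters } X,Y\subseteq A \text{ and all clusters } Z\subseteq S\setminus A. \tag{3}$$

This is the main requirement of [6, Definition 4.2], restricted to the clusters of the run. Following [7], call $D$ *reducible* if, for every merged pair $X,Y$ and every cluster $Z$ disjoint from both,

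$$D(X\cup Y,Z)\ge\min\{D(X,Z),D(Y,Z)\} \tag{4}$$

holds whenever its right-hand side is at least $D(X,Y)$.

**Proposition 4.1.** *Let $A$ be separated.*

*(i) $A\in\mathcal C$.*

*(ii) If $D$ is reducible, then $f_D(A)<f_D(B)$ for every cluster $B\supsetneq A$.*

*Proof.* We may assume that $A\ne S$.

(i) Consider the first merge whose result meets both $A$ and $S\setminus A$. Just before it, every block lies in $A$ or in $S\setminus A$, so it joins some $X\subseteq A$ to some $Z\subseteq S\setminus A$. If there were another block $Y\subseteq A$, then (3) would contradict the minimality of $D(X,Z)$. Hence $X=A$.

(ii) When $X$ and $Y$ are merged, every pair of blocks has linkage at least $D(X,Y)$. By (4), this remains true after the merge. So the levels of the successive merges never decrease. The first is positive, which settles the case $|A|=1$.

Otherwise, let $A$ arise by merging $X$ and $Y$, and let $Z$ be the cluster that is merged with $A$. The cluster $B$ is formed no earlier than $A\cup Z$. Applying (3) to both $(X,Y)$ and $(Y,X)$, and then (4), we get

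$$f_D(A)=D(X,Y)<\min\{D(X,Z),D(Y,Z)\}\le D(A,Z)\le f_D(B). \qquad ∎$$

## 5 Seven standard linkage functions recover the Apresjan hierarchy

**Theorem 5.1** (Bertrand and Diatta). *Let $D$ be a linkage function of Table 1, and let $\mathcal C$ be any $D$-linkage hierarchy. Every Apresjan cluster $A$ belongs to $\mathcal C$, and $f_D(A)<f_D(B)$ for every $B\in\mathcal C$ with $A\subsetneq B$. In particular, the Apresjan hierarchy lies in $\mathcal C$, is indexed by $f_D$, and survives pruning.*

*Proof.* Let $X,Y\subseteq A$ be disjoint clusters, and let $Z\subseteq S\setminus A$ be a cluster.

*The first five linkages.* Draw independent random points $\mathbf x,\mathbf y,\mathbf z$ of $X,Y,Z$. By (1),

$$d(\mathbf x,\mathbf y)<d(\mathbf x,\mathbf z)\quad\text{at every outcome.}$$

By (2) and Lemma 3.1(i), $D(X,Y)<D(X,Z)$, so $A$ is separated. Moreover, the law of a random point of a merged cluster is a mixture of the laws for its two parts. So (2) and Lemma 3.1(ii) give (4) for every merged pair, and Proposition 4.1 yields both assertions.

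*The Hausdorff and minimax linkages.* We claim that

$$D(X,Y)<D(U,Z)\quad\text{for every cluster } U \text{ disjoint from } Z \text{ with } X\subseteq U\cap A\subseteq X\cup Y. \tag{5}$$

For the Hausdorff linkage, $D(X,Y)=d(x,y)$ for some $x\in X$ and $y\in Y$. By (1), and since $x\in U$,

$$D(X,Y)=d(x,y)<\min d(x,Z)\le D(U,Z).$$

For the minimax linkage, write $D(U,Z)=\max d(c,U\cup Z)$ with $c\in U\cup Z$. The set $U\cup Z$ meets both $A$ and $S\setminus A$, so we can pair $c$ with a point of $U\cup Z$ on the opposite side. This gives $x\in U\cap A$ and $z\notin A$ with $d(x,z)\le D(U,Z)$. By (1), and since $x\in X\cup Y$,

$$D(X,Y)\le\max d(x,X\cup Y)<d(x,z)\le D(U,Z).$$

This proves (5). Taking $U=X$ shows that $A$ is separated, so $A\in\mathcal C$ by Proposition 4.1(i).

Now let $B\supsetneq A$ arise by merging $U$ and $Z$, named so that $A\subseteq U$. If $|A|=1$, then $f_D(A)=0<D(U,Z)$, because $D(U,Z)$ is the dissimilarity of two distinct points. Otherwise, take for $X$ and $Y$ the two clusters merged to form $A$. Then (5) reads $f_D(A)<f_D(B)$. ∎

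In [6], the assertion on levels is derived from the reducibility of all seven linkages (Proposition 3.7 and Corollary 3.8 there). However, Basalto *et al.* [4] observed that levels can decrease under the Hausdorff linkage. Here is a four-point instance.

**Counter-example 5.2** (The Hausdorff linkage is not reducible). Let $S=\{p,q,u,v\}$, with

$$d(u,v)=2,\qquad d(p,u)=d(q,v)=3,\qquad d(p,q)=4,\qquad d(p,v)=d(q,u)=5.$$

The first merge forms $Z=\{u,v\}$. Since $D(\{p\},Z)=D(\{q\},Z)=5$, the second forms $\{p,q\}$, at level $4$. But $D(\{p,q\},Z)=3$. So reducibility fails, and $S$ has a lower level than $\{p,q\}$. Theorem 5.1 shows that the smaller set in such an inversion is never an Apresjan cluster.

## 6 Final remarks

Proposition 4.1 holds for an arbitrary linkage function, so it also gives the general sufficient condition of [6, Theorem 4.11].

The proof that Apresjan clusters are separated never uses the rule by which merges are chosen, and (3) is preserved under positive linear combinations of linkages. Hence the HAC algorithm also forms every Apresjan cluster when it is run with any convex combination of the seven linkages. For the Ward, centroid and weighted centroid linkages the inclusion can fail, as shown in [6, Section 5] and [9].

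## References

1. M. Ackerman, S. Ben-David, S. Brânzei and D. Loker. Weighted clustering: Towards solving the user's dilemma. *Pattern Recognition*, 120:108152, 2021. See also arXiv:1109.1844.
2. J. D. Apresjan. An algorithm for constructing clusters from a distance matrix. *Mashinnyi perevod: prikladnaja lingvistika*, 9:3–18, 1966.
3. M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. In *Proceedings of STOC 2008*, pages 671–680.
4. N. Basalto, R. Bellotti, F. De Carlo, P. Facchi, E. Pantaleo and S. Pascazio. Hausdorff clustering. arXiv:0801.0748, 2008.
5. J.-P. Benzécri. *L'Analyse des Données, I: La taxinomie*. Dunod, Paris, 1973.
6. P. Bertrand and J. Diatta. A note on Apresjan hierarchies and linkage-based hierarchical clustering. Preprint hal-05285900v1, 2025.
7. M. Bruynooghe. Classification ascendante hiérarchique des grands ensembles de données : un algorithme rapide fondé sur la construction des voisinages réductibles. *Les cahiers de l'Analyse des Données*, 3:7–33, 1978.
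8. D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27(4):705–732, 2001.
9. M. Dreveton, M. Grossglauser, D. Kuroda and P. Thiran. Hierarchical linkage clustering beyond binary trees and ultrametrics. arXiv:2511.18056, 2025.
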